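\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{One exponential moment is enough! On Deviation Bounds for Survey-Sampled Pairwise Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An empirical pairwise risk can be approximated from a small survey sample of pairs. Davy, Cl\'emen\c{c}on and Laclau bound the resulting error uniformly over a Lipschitz class, for Poisson and for negatively associated designs, by appealing to two versions of Bernstein's inequality. We give one half-page proof for both kinds of design. It quotes no concentration inequality, and no tail bound is optimized or inverted. It yields their bound, with the linear term halved, for all Poisson designs, and for negatively associated designs when the losses have constant sign. In the remaining case their bound is false as stated. There the same proof gives it with the variance proxy doubled, and we show that the factor $2$ is optimal. We also derive their results on optimal Poisson sampling, with corrections, from a single identity.
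\end{abstract}

\section{Introduction}

How much probability theory does it take to certify that a few pairs can stand in for all of them? Risks used in ranking or metric learning are averages over $N(N-1)/2$ pairs. Davy, Cl\'emen\c{c}on and Laclau \cite{DCL} propose to draw some of these pairs by a survey plan and to reweight them. Their main guarantee \cite[Theorem 2]{DCL} bounds the error of this procedure for all values of the parameter at once.

Their proof treats independent and negatively associated plans separately, and imports a Bernstein inequality for each. Once those inequalities are unfolded, the argument bounds a Laplace transform on an interval, optimizes to get a tail bound, takes a union bound, and inverts the result to return to a confidence level. But the confidence level is known from the start. It determines one value of the Laplace parameter, and at that value Markov's inequality gives the final bound directly. Writing the proof this way also shows where the sign of the loss matters.

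\paragraph{Contributions.}
(i) (Sec.~\ref{sec:estimation}) We obtain the optimal Poisson plan on pairs, and its advantage over sampling observations, by completing a square. This restores a term missing from the variance formula of \cite{DCL}.
(ii) (Sec.~\ref{sec:guarantees}) Our main contribution is a short, self-contained proof of the uniform deviation theorem, given in full in Appendix~\ref{app:main}. It covers both kinds of design and losses of either sign.
(iii) (Sec.~\ref{sec:signed}) For signed losses under negative association, we disprove the bound stated in \cite{DCL} and show that our leading constant is the best possible. For rejective plans with $O(N)$ pairs and $N$ large, we recover the stated bound even for signed losses.

\paragraph{Related work.}
The closest precursor of the theorem is Proposition 1 of Cl\'emen\c{c}on, Bertail and Papa \cite{CBP}, on pointwise classification under rejective sampling. It is proved by the route described above. Uniformly sampled incomplete $U$-statistics are studied in \cite{CCB}. For independent summands, the most direct standard route we know is the sub-gamma form of Bernstein's inequality \cite{BM}, \cite[Sections 2.4 and 2.8]{BLM}, which computes a Legendre transform and then its inverse.

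Our proof remains within the exponential moment method, and its ingredients are classical. The series estimate is Bernstein's, our parameter is the optimal one in the sub-gamma calculation, and summing exponentials over a finite set is the usual device for maxima \cite[Section 2.5]{BLM}. The product inequality under negative association is from \cite{JP}; see \cite{DR} for its use in Chernoff bounds. The simplification lies in removing the optimization, the inversion and the intermediate tail inequalities, and in confining the role of the design to one inequality.

Bertail and Cl\'emen\c{c}on \cite[Theorem 3]{BC} already separate positive from negative values under negative association. They recombine the two parts by a union bound, which costs a factor $4$ in the variance. We recombine them inside the exponential moment, as Janson \cite{Janson} does for partly dependent sums, which costs a factor $2$. Finally, the optimal inclusion probabilities of Section~\ref{sec:estimation} are a classical allocation rule \cite{Hajek}, and the missing variance term comes from Hoeffding's formula \cite{Hoeffding}.

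\section{Background and preliminaries}

We use the framework of \cite{DCL}, with a single letter $e$ denoting a pair.

\subsection{Sampling pairs and Horvitz--Thompson estimation}

Let $(Z_i,W_i)$, $1\le i\le N$, be independent copies of $(Z,W)$, where $W$ is auxiliary information. Write $\mathbf Z_N$ and $\mathbf W_N$ for the two samples, and let $(Z',W')$ be an independent copy of $(Z,W)$. The set $\mathcal J$ of pairs $e=(i,j)$, $i<j$, has $\bar N=N(N-1)/2$ elements.

A \emph{design} is the conditional law, given the data, of inclusion indicators $(\epsilon_e)\in\{0,1\}^{\mathcal J}$. It may depend on the data through $\mathbf W_N$ only. Its inclusion probabilities are $\pi_e=\P(\epsilon_e=1\mid\mathbf W_N)>0$, and its expected size is $\bar n=\sum_e\pi_e$. For a symmetric loss $\ell$, put $\ell_e=\ell(Z_i,Z_j)$. The complete $U$-statistic and its conditionally unbiased Horvitz--Thompson estimator \cite{HT} are
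\[
\widehat U_N=\frac1{\bar N}\sum_e\ell_e,
\qquad
\bar U=\frac1{\bar N}\sum_e\frac{\epsilon_e}{\pi_e}\,\ell_e .
\]

\subsection{Poisson and negatively associated designs}

The following notions are understood conditionally on the data. A design is \emph{Poisson} if the $\epsilon_e$ are independent. It is \emph{negatively associated} (NA) if $\Cov(F,G)\le0$ whenever $F$ and $G$ are nondecreasing functions of disjoint sets of indicators. Changing both signs gives the same inequality for two nonincreasing functions. Removing one factor at a time, we see that under NA
\begin{equation}\label{eq:NA}
\E\prod_{e\in A}Y_e\le\prod_{e\in A}\E Y_e\qquad(A\subset\mathcal J)
\end{equation}
if each $Y_e$ is a positive function of $\epsilon_e$ and these functions are all nondecreasing or all nonincreasing.

A design is \emph{rejective} if it draws a set $S$ of exactly $\bar n$ pairs with probability proportional to $\prod_{e\in S}w_e$, for some weights $w_e>0$. Rejective designs are NA \cite{JP}.

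\section{Survey sampling \& the variance of $U$-statistics}\label{sec:estimation}

We begin with a single loss. This section is independent of Section~\ref{sec:learning}. Fix $\bar n\in(0,\bar N)$, let $\rho^*(W,W')=\E[\ell^2(Z,Z')\mid W,W']^{1/2}$, and suppose as in \cite[Assumption 1]{DCL} that
\begin{equation}\label{eq:H}
0<\bar n\esssup\rho^*\le\bar N\essinf\rho^*<\infty .
\end{equation}
Put $r_e=\rho^*(W_i,W_j)$, $R=\sum_e r_e$ and $\pi_e^*=\bar n r_e/R$. By \eqref{eq:H}, $\pi_e^*\in(0,1]$ almost surely. Designs are compared through
\[
v=\E\big[\Var(\bar U\mid\mathbf Z_N,\mathbf W_N)\mid\mathbf W_N\big].
\]

\begin{theorem}[Best Poisson plan on pairs]\label{thm:opt}
Under \eqref{eq:H}, the probabilities $\pi_e^*$ are the unique minimizer of $v$ among Poisson designs of expected size $\bar n$. This design also minimizes $\Var(\bar U)$ in that class, with $\Var(\bar U)=\Var(\widehat U_N)+\bar\sigma_*^2$ and
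\begin{equation}\label{eq:sigma}
\bar\sigma_*^2=\frac{\bar N-1}{\bar N\bar n}(\E\rho^*)^2-\frac{\bar n-1}{\bar N\bar n}\E[(\rho^*)^2]
+\frac{2(N-2)}{\bar N\bar n}\,\zeta,
\end{equation}
where $\zeta=\Var\big(\E[\rho^*(W,W')\mid W]\big)$.
\end{theorem}

The last term of \eqref{eq:sigma} comes from overlapping pairs and is absent from \cite[Theorem 1]{DCL}. It need not vanish: if $Z=W$ is uniform on $\{1,2\}$ and $\ell(z,z')=z+z'$, then $\zeta=1/4$.

One may instead select observations independently, with probabilities $p_i(\mathbf W_N)$, and keep every pair of selected observations. This is a design on $\mathcal J$ with $\pi_{ij}=p_ip_j$. Let $v^*$ denote the minimum of $v$ in Theorem~\ref{thm:opt}.

\begin{proposition}\label{prop:gain}
Assume \eqref{eq:H} and $\ell\ge0$. Every such observation plan with $\sum_{i<j}p_ip_j=\bar n$ satisfies $v\ge v^*$ almost surely. If $N\ge3$, then $\E v>\bar\sigma_*^2$.
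\end{proposition}

Both results follow from identity \eqref{eq:square} in the Appendix. The non-factorization hypothesis of \cite[Proposition 1]{DCL} is not needed for $N\ge3$, and for $N=2$ the two strategies coincide. On the other hand, the first assertion can fail for signed losses (Remark~\ref{rem:sign}).

\section{Uniform deviations for survey-sampled pairs}\label{sec:learning}

We now turn to the main theorem. The loss $\ell_\theta$ depends on a parameter $\theta\in\Theta$, and so do $\ell_e(\theta)$, $\widehat U_N(\theta)$ and $\bar U(\theta)$.

\subsection{Deviation guarantees}\label{sec:guarantees}

The assumptions are those of \cite{DCL}. For all $\theta,\theta',z,z'$ and $e$:
\begin{itemize}
\item[(A1)] $|\ell_\theta(z,z')|\le M$;
\item[(A2)] $|\ell_\theta(z,z')-\ell_{\theta'}(z,z')|\le L\|\theta-\theta'\|$;
\item[(A3)] $\pi_e\ge\pi_{\min}>0$.
\end{itemize}
Let $\eta>0$, let $\Theta_\eta\subset\Theta$ be an $\eta$-net with $\mathcal N<\infty$ points, and let $\delta\in(0,1)$. Set
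\[
V=M^2\sum_e\Big(\frac1{\pi_e}-1\Big),\qquad B=\frac M{\pi_{\min}},\qquad x=\log\frac{2\mathcal N}{\delta}.
\]
When the $\pi_e$ are proportional to a link function $\rho$, $V$ is the variance proxy $V^\rho$ of \cite{DCL}. Theorem 2 of that paper asserts, for Poisson and for NA designs, that with probability at least $1-\delta$,
\begin{equation}\label{eq:stated}
\sup_{\theta\in\Theta}|\bar U(\theta)-\widehat U_N(\theta)|
\le\frac1{\bar N}\Big[\sqrt{2Vx}+\frac{2Bx}3\Big]+\frac{L\eta}{\pi_{\min}} .
\end{equation}

\begin{theorem}[Uniform deviation bound]\label{thm:main}
Assume {\rm(A1)--(A3)}, and consider one of the following cases:
\begin{itemize}
\item[\rm(a)] the design is Poisson, and $\kappa=1$;
\item[\rm(b)] the design is NA, each $\ell_\theta$ is nonnegative or nonpositive, and $\kappa=1$;
\item[\rm(c)] the design is NA, and $\kappa=2$.
\end{itemize}
Then, with probability at least $1-\delta$, conditionally on the data and hence also unconditionally,
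\begin{equation}\label{eq:main}
\sup_{\theta\in\Theta}|\bar U(\theta)-\widehat U_N(\theta)|
\le\frac1{\bar N}\Big[\sqrt{2\kappa Vx}+\frac{\kappa Bx}3\Big]+\frac{L\eta}{\pi_{\min}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It consists of a geometric series, a product inequality and one use of Markov's inequality. In cases (a) and (b), \eqref{eq:main} improves on \eqref{eq:stated}. In case (c), it is exactly \eqref{eq:stated} with $2V$ in place of $V$.

\subsection{Signed losses under negative association}\label{sec:signed}

For NA designs, the argument in \cite{DCL} treats $(\epsilon_e/\pi_e-1)\ell_e(\theta)$ as a nondecreasing function of $\epsilon_e$. This requires $\ell_e(\theta)\ge0$, whereas (A1) allows both signs. The next result shows that the statement itself must change.

\begin{proposition}[The factor $2$ is necessary]\label{prop:sharp}
Let $0<c<2$ and $C\ge0$. There are a model and a fixed-size NA design with $\pi_e\equiv1/2$ satisfying {\rm(A1)--(A3)}, and values of $\eta$ and $\delta$, for which
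\[
\P\Big(\sup_{\theta\in\Theta}|\bar U(\theta)-\widehat U_N(\theta)|
>\frac{\sqrt{2cVx}+CBx}{\bar N}+\frac{L\eta}{\pi_{\min}}\Big)>\delta .
\]
In particular, \eqref{eq:stated} is false in general in case {\rm(c)}.
\end{proposition}

The counterexample is a stratified plan. Rejective plans have more structure, which removes the factor $2$ at small sampling fractions.

\begin{proposition}[Rejective plans]\label{prop:rej}
Assume {\rm(A1)--(A3)} and let the design be rejective, with losses of arbitrary sign. Then \eqref{eq:main} holds with probability at least $1-\delta$, with $\kappa=1$ and with $V+M^2\bar N$ in place of $V$. This implies \eqref{eq:stated} whenever $7\bar n^3\le\bar N(\bar N-\bar n)$.
\end{proposition}

The last condition holds for large $N$ when $\bar n=O(N)$, which is the budget advocated in \cite{DCL}.

\section{Conclusion \& perspectives}

The uniform deviation bound for survey-sampled pairs follows from an exponential moment at a single scale. The proof gives the bound of \cite{DCL} for Poisson designs, and for NA designs with losses of constant sign. For general NA designs and signed losses, that bound is false, and the proof gives the optimal leading constant instead. We have not determined whether \eqref{eq:stated} holds in the special case of rejective plans with signed losses and $7\bar n^3>\bar N(\bar N-\bar n)$. There we obtain it only with $V$ replaced by $\min(2V,\,V+M^2\bar N)$.

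\appendix

\section*{Organisation of the appendix}
\begin{itemize}
\item Appendices~\ref{app:opt} and~\ref{app:gain} prove the variance results.
\item Appendix~\ref{app:main} proves the main theorem. It uses no earlier result other than \eqref{eq:NA}.
\item Appendices~\ref{app:sharp} and~\ref{app:rej} prove the two complements on signed losses.
\end{itemize}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Consider any design of expected size $\bar n$, and let $c_{e,e'}=\Cov(\epsilon_e,\epsilon_{e'}\mid\mathbf W_N)/(\pi_e\pi_{e'})$. The diagonal terms of $\bar N^2v$ add up to $\sum_e r_e^2(1/\pi_e-1)$. Since $\sum_e\pi_e=\sum_e\pi_e^*=\bar n$, completing the square gives
\begin{equation}\label{eq:square}
\bar N^2v=\frac{R^2}{\bar n}-\sum_e r_e^2
+\frac{R^2}{\bar n^2}\sum_e\frac{(\pi_e-\pi_e^*)^2}{\pi_e}
+\sum_{e\ne e'}c_{e,e'}\,\E[\ell_e\ell_{e'}\mid\mathbf W_N].
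\end{equation}
For a Poisson design the last sum vanishes. Hence $\pi^*$ is the unique minimizer, and $\bar N^2v^*=R^2/\bar n-\sum_e r_e^2$.

Conditional unbiasedness gives $\Var(\bar U)=\Var(\widehat U_N)+\E v$, so it remains to compute $\bar\sigma_*^2=\E v^*$. Each pair $e$ shares one index with $2(N-2)$ other pairs $e'$, and for these $\Cov(r_e,r_{e'})=\zeta$. Disjoint pairs are independent. Thus
\[
\E R^2=\bar N\,\E[(\rho^*)^2]+\bar N(\bar N-1)(\E\rho^*)^2+2\bar N(N-2)\zeta,
\]
which gives \eqref{eq:sigma}. \qed

\subsection{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

For an observation plan, $c_{e,e'}=1/p_i-1\ge0$ if $e$ and $e'$ share the index $i$, and $c_{e,e'}=0$ if they are disjoint. So \eqref{eq:square} gives $v\ge v^*$.

Suppose that $N\ge3$ and $\E v=\E v^*$. By \eqref{eq:square}, almost surely $p_ip_j=\pi^*_{ij}$ for all pairs, and $(1/p_1-1)\ell_{12}\ell_{13}=0$. Let $a=\essinf\rho^*$, $b=a\sqrt{\bar N/\bar n}>a$ and $F_j=\{\ell_{1j}>0,\ r_{1j}<b\}$. We have $\P(F_2)>0$, because
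\[
\E\big[\ell_{12}^2\,\mathbb I\{r_{12}<b\}\big]=\E\big[r_{12}^2\,\mathbb I\{r_{12}<b\}\big]>0 .
\]
Therefore $\P(F_2\cap F_3)=\E[\P(F_2\mid Z_1,W_1)^2]>0$. Almost surely on $F_2\cap F_3$,
\[
\ell_{12}\ell_{13}>0
\quad\text{and}\quad
p_1^2=\frac{\pi^*_{12}\pi^*_{13}}{\pi^*_{23}}=\frac{\bar n\,r_{12}r_{13}}{R\,r_{23}}<\frac{\bar nb^2}{\bar Na^2}=1,
\]
a contradiction. \qed

\begin{remark}\label{rem:sign}
Take $N=3$, $Z=W\in\{-1,1\}$ with $\P(Z=1)=2/3$, $\ell(z,z')=zz'$ and $p_i\equiv p\in(0,1)$. Then $\E\ell>0$ and $\pi=\pi^*$. The last sum in \eqref{eq:square} equals $-2(1/p-1)$ whenever the three signs are not all equal. So $v<v^*$ with positive probability.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition on the data, and put
\[
X_e(\theta)=\frac{\epsilon_e-\pi_e}{\pi_e}\,\ell_e(\theta),
\qquad
D(\theta)=\sum_eX_e(\theta)=\bar N\big(\bar U(\theta)-\widehat U_N(\theta)\big).
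\]
Since $\epsilon_e-\pi_e$ is centered, lies in $[-1,1]$ and has variance $\pi_e(1-\pi_e)$, we have $\E X_e=0$, $|X_e|\le B$ and $\sum_e\E X_e^2\le V$. If $V=0$, then $D$ vanishes. Otherwise set
\[
s=\sqrt{V/(2\kappa x)},\qquad \tau=s+B/3 .
\]

\paragraph{Step 1: one pair.}
Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have for $|y|\le B$
\begin{equation}\label{eq:series}
\exp(y/\tau)\le1+\frac y\tau+\frac{y^2}{2\tau^2}\sum_{j\ge0}\Big(\frac B{3\tau}\Big)^j
=1+\frac y\tau+\frac{y^2}{2s\tau}.
\end{equation}
Fix $\theta$ and a sign $\sigma=\pm1$. By \eqref{eq:series}, $Y_e=\exp(\sigma X_e(\theta)/\tau)$ satisfies $\E Y_e\le\exp\big(\E X_e^2/(2s\tau)\big)$.

\paragraph{Step 2: all pairs.}
We claim that
\begin{equation}\label{eq:moment}
\E\exp\frac{\sigma D(\theta)}{\kappa\tau}
=\E\prod_eY_e^{1/\kappa}
\le\prod_e(\E Y_e)^{1/\kappa}
\le\exp\frac V{2\kappa s\tau}
=\exp\frac{sx}\tau .
\end{equation}
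Only the first inequality needs justification. It follows from independence in case (a), and from \eqref{eq:NA} in case (b). In case (c), let $P_+$ be the product of the $Y_e$ with $\ell_e(\theta)\ge0$, and $P_-$ the product of the others. Then $\E\sqrt{P_+P_-}\le\sqrt{\E P_+\,\E P_-}$ by Cauchy--Schwarz, and \eqref{eq:NA} applies to each of $P_+$ and $P_-$.

\paragraph{Step 3: all parameters.}
The sum of $\exp(\sigma D(\theta)/(\kappa\tau))$ over $\theta\in\Theta_\eta$ and $\sigma=\pm1$ has mean at most $2\mathcal N\exp(sx/\tau)=\delta\exp(x+sx/\tau)$. By Markov's inequality, with probability at least $1-\delta$ this sum, and so each of its terms, is at most $\exp(x+sx/\tau)$. Taking logarithms gives
\[
\max_{\theta\in\Theta_\eta}|D(\theta)|\le\kappa(\tau+s)x=\sqrt{2\kappa Vx}+\frac{\kappa Bx}3 .
\]
By (A2) and (A3), moving $\theta$ to a net point within distance $\eta$ changes each $X_e$ by at most $L\eta/\pi_{\min}$, and so changes $D$ by at most $\bar NL\eta/\pi_{\min}$. Dividing by $\bar N$ gives \eqref{eq:main}. \qed

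\begin{remark}
The proof is unchanged if $V$ is replaced by the smaller quantity $\max_{\theta\in\Theta_\eta}\sum_e(1/\pi_e-1)\ell_e(\theta)^2$ used in the appendix of \cite{DCL}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\Theta$ be a single point, let $Z=W$ be a uniform sign, and let $\ell(z,z')=zz'$. Take $N$ divisible by $4$, so that $\bar N$ is even. Using $\mathbf W_N$, partition $\mathcal J$ into strata of two pairs each, with as many \emph{mixed} strata as possible. Here a stratum is mixed if it contains one loss $+1$ and one loss $-1$. The number of mixed strata is $K=(\bar N-|\sum_e\ell_e|)/2$. Since $2\sum_e\ell_e=(\sum_iZ_i)^2-N$, the law of large numbers gives $K/\bar N\to1/2$ in probability as $N\to\infty$.

Draw one pair uniformly from each stratum, independently across strata. This design has fixed size and $\pi_e\equiv1/2$, corresponding to the link function $\rho\equiv1$. It is NA, because $(\epsilon,1-\epsilon)$ is NA and a union of independent NA families is NA \cite{JP}. We may take $M=L=\mathcal N=1$, $B=2$, $V=\bar N$ and $\eta=1/\bar N$.

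A stratum $\{e,e'\}$ contributes $(2\epsilon_e-1)(\ell_e-\ell_{e'})$ to $D=\bar N(\bar U-\widehat U_N)$. Given the data, $D$ is thus a sum of $K$ independent variables uniform on $\{-2,2\}$. By the central limit theorem, $D/\sqrt{2\bar N}$ converges in law to a standard normal variable $G$. For fixed $x>\log2$ and $\delta=2\exp(-x)$, the probability in the proposition is
\[
\P\big(|D|>\sqrt{2c\bar Nx}+2Cx+2\big)\longrightarrow\P\big(|G|>\sqrt{cx}\big)\qquad(N\to\infty).
\]
As $x\to\infty$, this limit equals $\exp(-cx/2+o(x))$. Since $c<2$, it exceeds $\delta$ for large $x$. Fix such an $x$, and then take $N$ large. \qed

\medskip
For instance, $c=1$ and $x=9$ give a limiting failure probability of about $2.7\times10^{-3}$, while $\delta\approx2.5\times10^{-4}$.

\begin{remark}
A parenthesis in \cite[Theorem 2]{DCL} counts all fixed-size designs as NA. Fixed size alone gives no such bound. In the example above, let one fair coin decide the sign of the loss selected in every mixed stratum. The size and the $\pi_e$ are unchanged, but $|\bar U-\widehat U_N|=2K/\bar N\to1$ in probability. Similar designs with a shared coin appear in \cite{Han}.
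\end{remark}

\subsection{Proof of Proposition~\ref{prop:rej}}\label{app:rej}

Condition on the data. We may assume $M>0$. We first show that, for all real $t_e$,
\begin{equation}\label{eq:poissonize}
\E\exp\Big(\sum_et_e\epsilon_e\Big)\le\exp\Big(\sum_e\pi_ey_e\Big),
\qquad y_e=\exp(t_e)-1 .
\end{equation}
This is a known property of laws with a log-concave generating polynomial (see \cite{Anari}). We include a direct proof.

Let $g$ be the elementary symmetric polynomial of degree $\bar n$ in the variables $(z_e)_{e\in\mathcal J}$. Suppose that the $z_e$ all lie in the open upper half-plane, or all in the open lower one. The roots of $T\mapsto\prod_e(T+z_e)$ lie in the opposite half-plane. By the Gauss--Lucas theorem, so do the roots of its derivative of order $\bar N-\bar n$. The value of this derivative at $0$ is $(\bar N-\bar n)!\,g(z)$, so $g(z)\neq0$. It follows that the polynomial
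\[
Q(u)=\E\prod_e(1+uy_e\epsilon_e)=\frac{u^{\bar n}\,g\big((w_e/u+w_ey_e)_e\big)}{g(w)}
\]
has no nonreal root. As $Q(0)=1$, we can write $Q(u)=\prod_k(1+\alpha_ku)$ with real $\alpha_k$, and $\sum_k\alpha_k=Q'(0)=\sum_e\pi_ey_e$. Since $y_e>-1$, $Q$ is positive on $[0,1]$, so every $1+\alpha_k$ is positive. Hence $Q(1)\le\exp(\sum_k\alpha_k)$, which is \eqref{eq:poissonize}.

Now define $s$ and $\tau$ as in Appendix~\ref{app:main}, with $\kappa=1$ and with $V'=V+M^2\bar N=M^2\sum_e1/\pi_e$ in place of $V$. Take $t_e=\sigma\ell_e(\theta)/(\pi_e\tau)$. By \eqref{eq:poissonize} and \eqref{eq:series},
\[
\log\E\exp\frac{\sigma D(\theta)}\tau\le\sum_e\pi_e\big(\exp(t_e)-1-t_e\big)\le\frac{V'}{2s\tau}=\frac{sx}\tau .
\]
This is the conclusion of \eqref{eq:moment}, and Step 3 gives the first assertion.

For the second, note that
\[
\sqrt{2V'x}-\sqrt{2Vx}\le\Delta:=M^2\bar N\sqrt{x/(2V)} .
\]
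Cauchy--Schwarz gives $V\ge M^2\bar N(\bar N-\bar n)/\bar n$. Also $B\ge M\bar N/\bar n$ and $x\ge\log2$. If $7\bar n^3\le\bar N(\bar N-\bar n)$, then
\[
\Big(\frac{\Delta}{Bx/3}\Big)^2=\frac{9M^4\bar N^2}{2xVB^2}
\le\frac{9\,\bar n^3}{(2\log2)\,\bar N(\bar N-\bar n)}\le\frac9{14\log2}<1 .
\]
Thus $\sqrt{2V'x}+Bx/3\le\sqrt{2Vx}+2Bx/3$, which proves \eqref{eq:stated}. \qed

\end{document}
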